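# The Line Search Accuracy Needed by a HS-PRP-Type Hybrid Conjugate Gradient Method on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

In this paper, the hybrid conjugate gradient method hHPR of Wu, Zhu, and Yin is studied on strictly convex quadratics with condition number at most $\kappa$. The worst case is taken over all stepsizes allowed by the strong Wolfe–Powell rule with parameter $\sigma$. Let $\varepsilon$ be the required relative error in the function value, and let $\Lambda=\ln(\kappa/\varepsilon)$. If $\sigma\le c/(\kappa\Lambda^2)$, the method needs $O(\kappa^{3/4}\Lambda^{3/2})$ iterations, and only $O(\sqrt\kappa\,\Lambda)$ once the absolute value of its HS parameter is replaced by the positive part. If $\sigma\ge C/\kappa$, $\kappa$ is large, and $\varepsilon\le\kappa^{-C}$, an example in three variables forces both versions to take $\Omega(\kappa\Lambda)$ iterations, the order required by steepest descent. The constants depend only on the damping parameter of the method. Thus, when $\varepsilon=\kappa^{-q}$ with $q$ fixed and large, the line search accuracy needed for a polynomial gain over steepest descent is $1/\kappa$, up to logarithmic factors.

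## 1. Introduction

We are concerned with minimizing

$$f(x)=\tfrac12(x-x^*)^TA(x-x^*)+f^*,\qquad x\in R^n,\tag{1}$$

where $A$ is symmetric positive definite with condition number at most $\kappa$. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A nonlinear conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{2}$$

Three rules for the stepsize are relevant here, with parameters $0<\delta<\sigma<1$.

- (a) The exact rule requires $g_{k+1}^Td_k=0$.
- (b) The weak Wolfe–Powell (WWP) rule requires $g_{k+1}^Td_k\ge\sigma g_k^Td_k$ and

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k.\tag{3}$$

- (c) The strong Wolfe–Powell (SWP) rule requires (3) and

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{4}$$

For (1), condition (4) says that $\alpha_k$ has relative error at most $\sigma$ with respect to the exact stepsize.

Hybrid choices of $\beta_k$ go back to Touati-Ahmed and Storey [1]. Wu, Zhu, and Yin [2] combined the Hestenes–Stiefel (HS) parameter [3] with the Wei–Yao–Liu modification [4] of the Polak–Ribière–Polyak (PRP) parameter, damped in the manner of Dai and Wen [5]. Let $\theta_k$ be the angle between $g_k$ and $g_{k-1}$, and fix $\gamma>2$. The two ingredients are

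$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm W}=\frac{\|g_k\|^2(1-\cos\theta_k)}{\|g_{k-1}\|^2+\gamma|g_k^Td_{k-1}|}.$$

We consider the method of [2] together with a truncated version:

$$\beta_k^{\rm hHPR}=\min\{|\beta_k^{\rm HS}|,\beta_k^{\rm W}\},\qquad \beta_k^{\rm hHPR+}=\min\{\max\{\beta_k^{\rm HS},0\},\beta_k^{\rm W}\}.\tag{5}$$

It is proved in [2] that hHPR gives sufficient descent under every line search. Global convergence under the WWP rule is then deduced from the theory of Gilbert and Nocedal [6], with no rate. Under the exact rule, both methods reduce on (1) to linear CG, whose iteration count grows like $\sqrt\kappa$. Since descent does not depend on the line search, it is natural to ask how much of this speed does.

Several earlier results are related. Crowder and Wolfe [7] and Powell [8] showed that CG may converge only linearly on a quadratic when its first direction is wrong. Kuruzov, Dorofeev, and Gasnikov [9] recently gave an example in three variables where a subspace method is kept slow by a direction inherited from a nonquadratic region. Lenard [10] obtained $n$-step quadratic convergence for restarted methods with controlled line search errors. Das Gupta et al. [11] gave worst-case bounds on strongly convex functions under exact searches.

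The perturbation theory of Paige [12] and Greenbaum [13] treats recurrences with small local errors. In our setting, however, a stepsize error of order $1/\kappa$ can change a later $\beta_k$ by a constant factor. The closest work in technique is that of Karimi and Vavasis [14]. They proved the rate of linear CG by a potential function, and suggested that such an argument might apply to perturbed methods. We know of no earlier work that locates, in terms of $\kappa$, the line search accuracy at which a nonlinear CG method falls to the steepest descent rate.

Let $\kappa\ge2$, $0<\varepsilon\le1/2$, $0<\sigma\le1/8$, and $\Lambda=\ln(\kappa/\varepsilon)$. Denote by $N(\kappa,\sigma,\varepsilon)$ the largest number of steps that hHPR can need to reach

$$f(x_{k+1})-f^*\le\varepsilon\,(f(x_1)-f^*).$$

The maximum is over all dimensions, all functions (1), all starting points, and all SWP stepsizes, in exact arithmetic. Define $N^+$ in the same way for hHPR+. For large $\kappa$ and $\varepsilon\le\kappa^{-C}$, we obtain the following bounds, with constants depending only on $\gamma$.

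| Line search accuracy | $N$ | $N^+$ |
|---|---|---|
| $\sigma\le c\,\kappa^{-3/2}\Lambda^{-3}$ | $\Theta(\sqrt\kappa\,\Lambda)$ | $\Theta(\sqrt\kappa\,\Lambda)$ |
| $\sigma\le c\,\kappa^{-1}\Lambda^{-2}$ | $O(\kappa^{3/4}\Lambda^{3/2})$ | $\Theta(\sqrt\kappa\,\Lambda)$ |
| $C\kappa^{-1}\le\sigma\le1/8$ | $\Theta(\kappa\Lambda)$ | $\Theta(\kappa\Lambda)$ |

When $\varepsilon$ is a fixed power of $\kappa$ in this range, a logarithmic change in $\sigma$ therefore causes a polynomial jump in the complexity.

Section 2 states the algorithm and derives its basic recurrences. Section 3 proves the upper bounds. Section 4 constructs the example that gives the lower bound.

## 2. The Algorithm

The following framework covers both methods.

> **Algorithm 1.**
>
> Step 0: choose $x_1$, $\gamma>2$, and $0<\delta<\sigma\le1/8$. Put $d_1=-g_1$ and $k=1$.
>
> Step 1: terminate if $g_k=0$.
>
> Step 2: take any $\alpha_k$ satisfying the SWP rule, and put $x_{k+1}=x_k+\alpha_kd_k$.
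>
> Step 3: if $g_{k+1}\ne0$, form $d_{k+1}$ from (2) and the chosen formula in (5). Increase $k$ and return to Step 1.

Throughout, $c$ and $C$ are positive constants that depend only on $\gamma$ and may change from line to line. The same applies to the constants in $O(\cdot)$ and $\asymp$. We write $u^+=\max\{u,0\}$.

The iteration is invariant under translations and under multiplication of $f$ by a positive number. We therefore assume that $x^*=0$, $f^*=0$, and the spectrum of $A$ lies in $[1,\kappa]$. With $E_k=2f(x_k)=x_k^Tg_k$ and $G_k=\|g_k\|$, we have

$$\|x_k\|^2\le E_k\le G_k^2\le\kappa E_k.\tag{6}$$

Introduce the scaled quantities

$$p_k=\frac{d_k}{G_k^2},\qquad t_k=\alpha_kG_k^2,\qquad \rho_k=\frac{G_{k+1}}{G_k},\qquad b_k=\frac{\beta_{k+1}}{\rho_k^2},$$

$$r_k=-g_k^Tp_k,\qquad a_k=g_{k+1}^Tp_k,\qquad \omega_k=\cos\theta_{k+1},\qquad Z_k=\frac{g_k^Tg_{k+1}}{t_k}.$$

Then (4) reads $|a_k|\le\sigma|r_k|$, and

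$$x_{k+1}=x_k+t_kp_k,\qquad p_{k+1}=b_kp_k-\frac{g_{k+1}}{G_{k+1}^2},\qquad r_{k+1}=1-b_ka_k.\tag{7}$$

The two ingredients of (5), divided by $\rho_k^2$, become

$$b_k^{\rm HS}=\frac{1-\omega_k/\rho_k}{r_k+a_k},\qquad b_k^{\rm W}=\frac{1-\omega_k}{1+\gamma|a_k|}.\tag{8}$$

Both methods satisfy

$$\big(\min\{b_k^{\rm HS},b_k^{\rm W}\}\big)^+\le b_k\le\min\{|b_k^{\rm HS}|,b_k^{\rm W}\}\le1-\omega_k\le2.\tag{9}$$

**Lemma 1.** *At every step, $|a_k|+|r_k-1|\le4\sigma$, $2/3\le r_k\le4/3$, and $1/2\le r_k\pm a_k\le3/2$. Moreover,*

$$t_k\,p_k^TAp_k=r_k+a_k,\qquad E_k-E_{k+1}=t_k(r_k-a_k),\tag{10}$$

$$t_k\|p_k\|^2\le\tfrac32,\qquad t_k\le2E_k,\qquad \|y_k\|^2=G_k^2+G_{k+1}^2-2Z_kt_k\le2\kappa t_k.\tag{11}$$

*Proof.* We have $r_1=1$ and $|r_{k+1}-1|\le2\sigma|r_k|$, so the first assertions follow by induction. The identities (10) follow from $y_k=t_kAp_k$ and the expansion of $f$. They imply (11), because $\|p\|^2\le p^TAp$ and $\|Ap\|^2\le\kappa\,p^TAp$. $\square$

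In particular, (10) shows that (3) follows from (4) in our setting.

The analysis rests on the quantities

$$I_k=E_k\|p_k\|^2+x_k^Tp_k,\qquad X_k=E_{k+1}\|p_k\|^2.$$

Always $I_1=0$. For linear CG, $I_k=0$ at every step. This is the result of Hestenes and Stiefel [3] that $x_k+E_kp_k$ is the point of the search line nearest to $x^*$; see also [14].

**Lemma 2.** *Put $a_0=0$ and $e_k=|a_{k-1}|+|a_k|$. Then $g_1^Tg_2=-a_1G_1^2$, and the following relations hold whenever their terms are defined:*

$$p_{k+1}^TAp_k=(b_k-b_k^{\rm HS})\,p_k^TAp_k,\tag{12}$$

$$g_{k+1}^Tg_{k+2}=G_{k+1}^2\big(b_ka_k-a_{k+1}+b_kt_{k+1}\,p_{k+1}^TAp_k\big),\tag{13}$$

$$\|p_{k+1}\|^2=b_k^2\|p_k\|^2+\frac{1-2b_ka_k}{G_{k+1}^2},\tag{14}$$

$$|I_k-X_k|\le\sqrt{X_k}+O(e_k),\tag{15}$$

$$I_{k+1}=b_kI_k+b_k(b_k-1)X_k+O(e_k).\tag{16}$$

*Proof.* By (8) and (10), $g_{k+1}^TAp_k=G_{k+1}^2b_k^{\rm HS}p_k^TAp_k$, which gives (12). For (13), multiply $g_{k+1}=G_{k+1}^2(b_kp_k-p_{k+1})$ by $g_{k+2}$, and use $g_{k+2}^Tp_k=a_k+t_{k+1}p_{k+1}^TAp_k$. The formula for $g_1^Tg_2$ follows from $g_1=-G_1^2p_1$, and (14) follows from (7).

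By Lemma 1,

$$X_k+x_{k+1}^Tp_k=I_k+t_k\|p_k\|^2(1-r_k+a_k)=I_k+O(e_k).$$

Since $|x_{k+1}^Tp_k|\le\sqrt{X_k}$ by (6), we obtain (15). Finally, (7) and (14) give

$$I_{k+1}=b_k^2X_k+b_kx_{k+1}^Tp_k-2b_ka_kE_{k+1}/G_{k+1}^2,$$

and (16) follows. $\square$

## 3. Convergence

We begin with a bound of steepest descent order, valid for every $\sigma\le1/8$.

**Lemma 3.** *Both $N$ and $N^+$ are at most $1+24\kappa\ln(1/\varepsilon)$.*

*Proof.* Suppose that $E_{K+1}>\varepsilon E_1$, and put $q_k=G_k\|p_k\|$. Then $q_1=1$, $q_k\ge2/3$, and $q_{k+1}/q_k\le q_k^{-1}+b_k\rho_k$. The arithmetic–geometric mean inequality gives $\sum_{k\le K}(q_k^{-1}+b_k\rho_k)\ge2K/3$. Since $q^{-1}\le(1+q^{-2})/2$,

$$\sum_{k\le K}\big(\tfrac12q_k^{-2}+b_k\rho_k\big)\ge K/6.$$

By (10), $\frac12q_k^{-2}\le\kappa t_k/G_k^2$. By (9) and (11), $b_k\rho_k\le\|y_k\|^2/(2G_k^2)\le\kappa t_k/G_k^2$. Also $t_k/G_k^2\le t_k/E_k\le2\ln(E_k/E_{k+1})$. Hence $K/6\le4\kappa\ln(1/\varepsilon)$. $\square$

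Faster convergence will follow from an upper bound on $X_k$. Lemmas 4–7 are proved under the following assumption.

**Assumption 1.**

- (i) The number $s=\sigma\kappa$ satisfies $s\Lambda^2\le c_0$, where $c_0=c_0(\gamma)>0$ is sufficiently small.
- (ii) The integer $K\ge1$ satisfies $K\le1/\sigma$ and $E_{K+1}>\varepsilon E_1$.

None of the constants $c,C$ below depends on $c_0$. The main task is to control $Z_k$, which vanishes for linear CG. By (10), (12), and (13),

$$Z_k=U_k+V_{k-1},\qquad |U_k|\le C\sigma G_k^2/t_k,\tag{17}$$

where $V_0=0$ and

$$V_k=b_k(b_k-b_k^{\rm HS})(r_k+a_k)\frac{G_{k+1}^2}{t_k}=b_k\Big[Z_k+\big(b_k(r_k+a_k)-1\big)\frac{G_{k+1}^2}{t_k}\Big].\tag{18}$$

The minimum in (5) keeps the positive part of $Z_k$ small.

**Lemma 4.** *For $k\le K$,*

$$Z_k\le Cs\Lambda,\qquad G_k^2+G_{k+1}^2\le3\kappa t_k.\tag{19}$$

*At most $2\Lambda$ indices $k\le K$ have $b_k^{\rm HS}<0$.*

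*Proof.* We show by induction that $Z_k\le1/4$, obtaining the stated bounds along the way. By (11) and (17), $Z_1\le C\sigma(\kappa+Z_1^+)$, so $Z_1\le Cs$.

Suppose that $Z_j\le1/4$ for all $j\le k$. Then (11) gives the second inequality of (19) for these $j$.

If $b_j^{\rm HS}\ge0$, then $b_j\le b_j^{\rm HS}$ and $V_j\le0$. If $b_j^{\rm HS}<0$, then $\omega_j>\rho_j$. In that case $Z_j>0$ and $b_j\le1$, so (18) gives $V_j\le Z_j+Cs$. Moreover,

$$E_{j+1}\le G_{j+1}^2<Z_jt_j\le E_j/2.$$

This second case therefore occurs at most $\log_2(1/\varepsilon)\le2\Lambda$ times.

If $k<K$, then $Z_{j+1}\le V_j+C\sigma(\kappa+Z_{j+1}^+)$ for $j\le k$. Thus $Z_{j+1}\le Cs$ in the first case, and $Z_{j+1}\le Z_j+Cs$ in the second. It follows that $Z_{k+1}\le Cs(2\Lambda+1)\le1/4$. $\square$

The negative part $\zeta_k=(-Z_k)^+$ can be amplified when the method selects $b_k^{\rm W}$. To limit this amplification, let $\psi_k\in[0,\pi/2)$ be the angle between $d_k$ and $-g_k$, and put

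$$H_k=\sec\psi_k+\tan\psi_k.$$

Since $\sec\psi_k=G_k\|p_k\|/r_k$, relations (6), (11), and (19) give

$$1\le H_k\le C\sqrt\kappa,\qquad X_k\le2H_k^2.\tag{20}$$

Define

$$m_k=\begin{cases}\big(1+\min\{|\omega_k|,\sin\psi_k\}\big)(1-\rho_k),&\text{if }Z_k<0\text{ and }\rho_k<1,\\0,&\text{otherwise.}\end{cases}$$

Thus $m_k\le2$ always, and $m_k\le1/4$ when $\rho_k\ge7/8$.

Call $k$ *exceptional* if $Z_k>0$ and $V_{k-1}>0$. The latter condition requires $b_{k-1}^{\rm HS}<0<b_{k-1}$. Hence hHPR has at most $2\Lambda$ exceptional indices $k\le K$, and hHPR+ has none.

**Lemma 5.** *There is a constant $C_1$ such that, with $z=C_1s$ and $w=z\sqrt\kappa\,\Lambda$, we have $\zeta_1\le z$, and the following hold for $k<K$.*

- *(i) If $k$ is exceptional, then $\zeta_{k+1}\le w$. Otherwise $\zeta_{k+1}\le m_k\zeta_k+z$.*
- *(ii) $m_kH_{k+1}\le(1+C\sigma)H_k$.*
- *(iii) If $m_k>1$, then $H_{k+1}\le C(1+\sqrt{\zeta_k})$.*

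*Proof.* Splitting $g_k$ into components parallel and orthogonal to $p_k$ gives

$$|\omega_k|\le\sin\psi_k+\frac{|a_k|}{G_{k+1}\|p_k\|}\le\sin\psi_k+\frac{C\sigma}{\rho_k}.$$

Therefore

$$b_k\le1+\min\{|\omega_k|,\sin\psi_k\}+C\sigma/\rho_k.\tag{21}$$

(i) By (17) and (19), $|U_j|\le Cs$ for all $j\le K$. This bounds $\zeta_1$, and it remains to bound $-V_k$. If $b_k\ge b_k^{\rm HS}$, then $V_k\ge0$. Otherwise $b_k=b_k^{\rm W}$, so $b_k(r_k+a_k)-1=-\omega_k+O(\sigma)$. Since $\omega_kG_{k+1}^2/t_k=\rho_kZ_k$, we obtain

$$V_k=b_k(1-\rho_k)Z_k+O(s).$$

If $Z_k\le0$, then (21) and $\zeta_k/\rho_k\le G_k^2/t_k\le3\kappa$ give $-V_k\le m_k\zeta_k+Cs$.

If $Z_k>0$, then $b_k\le1$ and $-V_k\le\rho_kZ_k+Cs$. When $k$ is not exceptional, $Z_k\le U_k$, so $\rho_kZ_k\le C\sigma G_kG_{k+1}/t_k\le Cs$. When $k$ is exceptional, we use $Z_k\le Cs\Lambda$ and $\rho_k^2\le3\kappa t_k/G_k^2\le6\kappa$.

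(ii) We may assume $m_k>0$, so that $\rho_k<1$. Write $H=H_k$ and $H'=H_{k+1}$. By (7), (21), and Lemma 1,

$$\frac{H'-1/H'}2=\tan\psi_{k+1}\le\frac{b_kG_{k+1}\|p_k\|}{r_{k+1}}=\frac{r_k}{r_{k+1}}\,b_k\rho_k\sec\psi_k\le(\rho_k+C\sigma)H.\tag{22}$$

In particular, $H'\le CH$. Using (22) as a lower bound on $\rho_k$, we get

$$(1-\rho_k)H'\le H'-\frac{H'^2-1}{2H}+C\sigma H\le\frac{H^2+1}{2H}+C\sigma H=\sec\psi_k+C\sigma H.$$

Multiplication by $1+\sin\psi_k$ proves (ii).

(iii) If $m_k>1$, then $|\omega_k|>\rho_k$, that is, $G_{k+1}^2<\zeta_kt_k$. By (11), $G_{k+1}^2\|p_k\|^2\le3\zeta_k/2$. The first inequality of (22) now gives the claim. $\square$

Consequently, $\zeta_k$ can be large only during short periods after exceptional indices.

**Lemma 6.** *There is a set $B\subset\{1,\dots,K\}$ with at most $C\Lambda^2$ elements, empty for hHPR+, such that for $k\le K$,*

$$\zeta_k\le Cs\Lambda\quad(k\notin B),\qquad \min\{\zeta_k,X_k\}\le Cw\quad(k\in B).$$

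*Proof.* Every product of consecutive $\rho_i$ with $i\le K$ is at least $\sqrt{\varepsilon/\kappa}$, by (6). This gives the following fact.

(∗) An interval of indices on which $\rho_i<1$ contains at most $C\Lambda$ indices with $\rho_i<7/8$.

Put $k\in B$ if there is an exceptional $j<k$ such that $\zeta_i>4z$ for all $j<i\le k$. Exceptional indices have $\zeta_j=0$ and do not belong to $B$. So $B$ is a union of at most $2\Lambda$ disjoint intervals, each starting with a value $\zeta_{j+1}\le w$.

*Length of an interval.* Suppose that $i$ and $i+1$ lie in one interval. By Lemma 5(i), $m_i>0$, and hence $\rho_i<1$. Furthermore, $\zeta_{i+1}\le\zeta_i/2$ if $\rho_i\ge7/8$, and $\zeta_{i+1}\le3\zeta_i$ otherwise. By (∗), the interval has length at most $C(\Lambda+\ln(w/z))\le C\Lambda$.

*Indices in $B$.* Within an interval, $\zeta_k\le w+C\Lambda z\le Cw$ up to and including the first index $i$ with $m_i>1$, if there is one. If the interval continues beyond $i$, Lemma 5 gives $\zeta_{i+1}H_{i+1}\le Cw(1+\sqrt w)$. At each later step of the interval, Lemma 5 and (20) give

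$$\zeta_{l+1}H_{l+1}\le(1+C\sigma)\zeta_lH_l+Cz\sqrt\kappa.$$

Thus $\zeta_kH_k\le Cw(1+\sqrt w)$ on the rest of the interval. If $w\le1$, this yields $\zeta_k\le Cw$. If $w>1$, then (20) yields

$$\min\{\zeta_k,X_k\}\le\zeta_k^{2/3}X_k^{1/3}\le C(\zeta_kH_k)^{2/3}\le Cw.$$

*Indices outside $B$.* We use induction on $k\notin B$. Let $j\le k$ be the last index with $\zeta_j\le4z$. We may assume $j<k$. Then none of $j,\dots,k-1$ is exceptional or lies in $B$. For these indices $i$, we have $\rho_i<1$ because $\zeta_{i+1}>4z$, and $\zeta_i\le1$ by the induction hypothesis and the smallness of $c_0$.

Every product of consecutive factors from $m_j,\dots,m_{k-1}$ is at most $C$. Indeed, if $m_i$ is its first factor exceeding $1$, then Lemma 5(ii) and (iii) bound the product by $2(1+C\sigma)^KH_{i+1}\le C$.

For $j\le l\le k$, let $l'$ be the first index in $[l,k)$ with $\rho_{l'}<7/8$, and let $l'=k$ if there is none. By (∗), $l'$ takes at most $C\Lambda$ values. Hence

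$$\zeta_k\le4z\sum_{l=j}^k\ \prod_{i=l}^{k-1}m_i\le Cz\sum_{l=j}^k4^{-(l'-l)}\le Cs\Lambda.$$

The hypothesis was used only through $\zeta_i\le1$, so the constant does not grow during the induction. $\square$

**Lemma 7.** *For $k\le K$ we have $X_k\le R$, where $R=C(1+\sigma\kappa^{3/2}\Lambda^3)$ for hHPR and $R=C$ for hHPR+.*

*Proof.* Put $J_k=\max\{I_k,6\}$ and $\Delta_k=\ln(E_k/E_{k+1})$. By (15), $X_k\le2I_k+1+C\sigma\le3J_k$. We claim that, for $k<K$,

$$J_{k+1}\le(1+C\sigma+Cs\Lambda\Delta_k)J_k+Cw\,\mathbf 1_B(k).\tag{23}$$

If $b_k\le1$ or $X_k\le1$, then (15) and (16) give $I_{k+1}\le J_k+C\sigma$, which suffices.

Suppose that $b_k>1$ and $X_k>1$. Then (15) and (16) give

$$I_{k+1}-I_k\le4(b_k-1)X_k+C\sigma.$$

By (9), $\omega_k<0$ and $b_k\le b_k^{\rm HS}$. Together with (6) and (11), this implies

$$b_k-1\le\zeta_k\frac{t_k}{E_{k+1}}+C\sigma,\qquad \frac{t_k}{E_{k+1}}\le\frac3{2X_k}\le\frac32.$$

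By (10), the last bound also gives $t_k/E_{k+1}\le C\Delta_k$. For $k\notin B$, Lemma 6 now gives (23). For $k\in B$, we use $b_k-1\le1$ as well, obtaining

$$(b_k-1)X_k\le\tfrac32\min\{\zeta_k,X_k\}+C\sigma X_k,$$

and (23) follows again.

Since $J_1=6$, $K\sigma\le1$, $\sum_{k\le K}\Delta_k\le\Lambda$, and $s\Lambda^2\le1$, iteration of (23) gives $J_k\le C(1+w|B|)$. $\square$

We can now prove the convergence theorem. Its last step balances $E_k/G_k^2$ against $G_k^2/(\kappa E_k)$, as in the analysis of linear CG in [14].

**Theorem 1.** *Fix $\gamma>2$. There are constants $c_0,C>0$ such that, for $\kappa\ge2$, $0<\varepsilon\le1/2$, and $0<\sigma\le c_0/(\kappa\Lambda^2)$,*

$$N(\kappa,\sigma,\varepsilon)\le C\sqrt\kappa\,\Lambda\,\big(1+\sigma\kappa^{3/2}\Lambda^3\big)^{1/2},\qquad N^+(\kappa,\sigma,\varepsilon)\le C\sqrt\kappa\,\Lambda.$$

*In particular, $N=O(\kappa^{3/4}\Lambda^{3/2})$ in this range.*

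*Proof.* Let $K$ satisfy Assumption 1(ii), and put $\xi_k=Z_k^+t_k(G_k^{-2}+G_{k+1}^{-2})$. Then $\xi_k\ge\max\{\omega_k,\omega_k/\rho_k,0\}$, so (8) and (9) give

$$b_k^2\ge1-C\sigma-2\xi_k.$$

For small $c_0$, Lemma 4 gives $Z_k\le1/24$, and we also have $1-2b_ka_k\ge7/8$. Hence (11) and (14) imply

$$\|p_{k+1}\|^2\ge(1-C\sigma)\|p_k\|^2-\frac1{8G_k^2}+\frac3{4G_{k+1}^2}.$$

Let $S_k=\|p_k\|^2-1/(4G_k^2)$, which is positive because $G_k\|p_k\|\ge2/3$. Then

$$S_{k+1}\ge(1-C\sigma)S_k+\frac1{2G_{k+1}^2},\qquad S_kE_{k+1}\le R.$$

For $k<K$, relations (10) and (19) give $E_{k+1}-E_{k+2}\ge G_{k+1}^2/(6\kappa)$. With $v=E_{k+1}/G_{k+1}^2$, we obtain

$$\frac{S_{k+1}/E_{k+2}}{S_k/E_{k+1}}\ge(1-C\sigma)\Big(1+\frac v{2R}\Big)\Big(1+\frac1{6\kappa v}\Big)\ge(1-C\sigma)\Big(1+\frac1{\sqrt{3\kappa R}}\Big).$$

On the other hand,

$$\frac{S_1}{E_2}\ge\frac3{4\kappa E_1^2},\qquad \frac{S_K}{E_{K+1}}\le\frac R{\varepsilon^2E_1^2},\qquad (1-C\sigma)^K\ge c.$$

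Since $R\le C\sqrt\kappa\,\Lambda$, it follows that $K\le K_0:=C\sqrt{\kappa R}\,\Lambda$.

Finally, $\sigma K_0\le C\sigma\kappa^{3/4}\Lambda^{3/2}\le1/2$ for small $c_0$. The integer $K=\lfloor K_0\rfloor+1$ is therefore at most $1/\sigma$, and so it cannot satisfy $E_{K+1}>\varepsilon E_1$. $\square$

## 4. A Slow Example

In this section, we show that stepsize errors of order $1/\kappa$ can raise $I_k$ from $0$ to order $\kappa$. Take

$$A=\operatorname{diag}(1,2,\kappa),\qquad g_1=(1/\sqrt2,\ 1/\sqrt2,\ 4)^T.\tag{24}$$

For $v\in R^3$, let $\bar v\in R^2$ denote its first two coordinates and $\hat v$ its third. By (10), prescribing $a_k$ determines the stepsize.

We alternate a short step that overshoots slightly with a long exact step. The first makes the method select $b^{\rm W}$, and the second makes it select $b^{\rm HS}>1$. Every value of $b^{\rm HS}$ will be positive, so hHPR and hHPR+ generate the same iterates.

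Call an odd index $k$ *regular* if the following conditions hold.

- (i) $\hat g_k=\tau\|\bar g_k\|$ for some $\tau\in[4,400]$.
- (ii) $1/500\le|\hat p_k|\,\|\bar g_k\|\le1$.
- (iii) Either $k=1$, or $a_{k-1}=0$, $b_{k-1}=b_{k-1}^{\rm HS}$, and $I_k\ge1/100$.

The index $1$ is regular, since $p_1=-g_1/17$.

**Lemma 8.** *There are constants $C_*,\nu>0$, depending only on $\gamma$, with the following property. Suppose that $k$ is regular and $M:=1+I_k\le\nu\kappa$. Then, for some $\eta\in(0,C_*/\kappa]$, the choices $a_k=\eta$ and $a_{k+1}=0$ make $k+2$ regular and give $I_{k+2}-I_k\asymp1$. Moreover, for $j=k,k+1$,*

$$X_j\asymp M,\qquad b_j\le1+C/M,\qquad b_j^{\rm HS}>0.$$

*Proof.* Let $\eta$ range over $[0,C_*/\kappa]$. We choose $C_*$ in Step 4 and then take $\nu$ small in terms of $C_*$. The constants in $O(\cdot)$ and $\asymp$ do not depend on $C_*$. The symbol $o(1)$ denotes a quantity that tends uniformly to zero as $\nu\to0$ with $C_*$ fixed. In particular, $M/\kappa$, $\eta M$, and $\kappa\eta^2$ are $o(1)$.

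By homogeneity we may assume $\|\bar g_k\|=1$. Then $r_k=1$ and $E_k\asymp G_k\asymp1$. From $\|p_k\|\ge1/G_k$ and $|x_k^Tp_k|\le\sqrt{E_k}\,\|p_k\|$, we get $\|p_k\|^2\asymp M$.

*Step 1: the short step.* By (ii), $p_k^TAp_k\asymp\kappa$. Hence $t_k\asymp1/\kappa$ and

$$\bar g_{k+1}=\bar g_k+O(\sqrt M/\kappa).$$

By (iii) and Lemma 2, $g_k^Tg_{k+1}=-\eta G_k^2$. Write $\hat g_{k+1}=-\tau'\|\bar g_{k+1}\|$. The cosine of the angle between $\bar g_k$ and $\bar g_{k+1}$ is $1-O(M/\kappa^2)$, so

$$\tau\tau'=1+O(M/\kappa^2+\eta)=1+o(1)/M.\tag{25}$$

It follows that $\rho_k=1/\tau+o(1)$, so $c\le\rho_k\le1/3$. By (8),

$$b_k^{\rm HS}=\frac{1+\eta/\rho_k^2}{1+\eta},\qquad b_k^{\rm W}=\frac{1+\eta/\rho_k}{1+\gamma\eta}.$$

Thus $b_k=b_k^{\rm W}=1+O(\eta)$ and $b_k^{\rm HS}-b_k\asymp\eta$. We have $X_k\asymp M$, and Lemma 2 gives

$$-p_{k+1}^TAp_k\asymp\eta\kappa,\qquad \|p_{k+1}\|^2\asymp M,\qquad I_{k+1}=I_k+o(1).\tag{26}$$

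In particular, $\kappa\hat p_k\hat p_{k+1}=O(\eta\kappa+M)$, so

$$\hat p_{k+1}=O(\eta+M/\kappa).\tag{27}$$

*Step 2: the long step.* By (26) and (27), $p_{k+1}^TAp_{k+1}\asymp M$. Hence $t_{k+1}\asymp1/M$ and

$$\bar g_{k+2}=\bar g_{k+1}+O(M^{-1/2}),\qquad \hat g_{k+2}=O(1+C_*).\tag{28}$$

Since $\kappa/M$ is large, (13) and (26) give

$$-g_{k+1}^Tg_{k+2}\asymp\eta\kappa/M.\tag{29}$$

We claim that $\|\bar g_{k+2}\|\ge1/160$. For $k=1$, we have $G_2^2=17/16+o(1)$, and direct calculation gives

$$\bar p_2=-\bar g_1+o(1),\qquad t_2=\tfrac23+o(1),\qquad \bar g_3=\frac{(1,-1)^T}{3\sqrt2}+o(1).\tag{30}$$

For $k\ge3$, relations (15) and (26) give $X_{k+1}+\sqrt{X_{k+1}}\ge1/100-o(1)$, so $X_{k+1}\ge1/11000$. By (10),

$$\frac{E_{k+1}}{E_{k+2}}\le1+\frac{r_{k+1}^2}{X_{k+1}}\le12000.$$

Since $E_{k+1}\ge1/2-o(1)$ and $E_{k+2}\le\|\bar g_{k+2}\|^2+o(1)$, the claim follows.

*Step 3: rotation of the planar gradient.* Let $\varphi$ be the angle between $\bar g_{k+1}$ and $\bar g_{k+2}$. By (27) and (28),

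$$\bar g_{k+1}^T\bar p_{k+1}=-1+o(1),\qquad \bar g_{k+2}^T\bar p_{k+1}=o(1).$$

The unit vectors along these two gradients are therefore at distance at least $c/\|p_{k+1}\|\ge cM^{-1/2}$. By (28), their distance is also $O(M^{-1/2})$. Hence

$$1-\cos\varphi\asymp1/M.\tag{31}$$

*Step 4: choice of the error.* Put

$$\tau^*=\max\Big\{\tau,\ \frac{2\|\bar g_{k+1}\|}{\|\bar g_{k+2}\|}\Big\}\in[4,400].$$

If $\tau^*>\tau$, then $\|\bar g_{k+2}\|<\|\bar g_{k+1}\|/2$, and (28) forces $M=O(1)$. So $0\le\tau^*-\tau\le C/M$ in every case. By (25) and (31),

$$\Gamma:=\|\bar g_{k+1}\|\,\|\bar g_{k+2}\|\,(\tau^*\tau'-\cos\varphi)\asymp1/M.$$

The equation $\hat g_{k+2}=\tau^*\|\bar g_{k+2}\|$ is equivalent to

$$-g_{k+1}^Tg_{k+2}=\Gamma.\tag{32}$$

Both sides are continuous in $\eta$. By (29), the left side vanishes at $\eta=0$ and is at least $cC_*/M$ at $\eta=C_*/\kappa$. For sufficiently large $C_*$, equation (32) therefore has a solution $\eta\in(0,C_*/\kappa]$. Fix one. Then (i) holds at $k+2$.

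*Step 5: growth of $I_k$.* We now have $G_{k+2}\asymp1$ and $G_{k+2}\ge2\|\bar g_{k+1}\|\ge\frac32G_{k+1}$. By (8) and (32),

$$b_{k+1}^{\rm HS}=1+\frac\Gamma{G_{k+2}^2}+\frac{o(1)}M,\qquad b_{k+1}^{\rm W}=1+\frac\Gamma{G_{k+1}G_{k+2}}.$$

Thus $b_{k+1}=b_{k+1}^{\rm HS}$ and $b_{k+1}-1\asymp1/M$. Since $X_{k+1}\asymp M$, relations (16) and (26) give

$$I_{k+2}-I_k=(b_{k+1}-1)(I_{k+1}+b_{k+1}X_{k+1})+o(1)\asymp1.$$

By (7) and (27), $|\hat p_{k+2}|\,\|\bar g_{k+2}\|=\tau^*/(1+\tau^{*2})+o(1)$, which proves (ii) at $k+2$.

For (iii), it only remains to check that $I_3\ge1/100$. When $k=1$, (30) gives, up to $o(1)$,

$$\tau^*=6,\qquad \Gamma=\frac12,\qquad G_3^2=\frac{37}9,\qquad b_2=\frac{83}{74},\qquad X_2=\frac1{12}.$$

Hence $I_3=\frac{83}{74}\cdot\frac9{74}\cdot\frac1{12}+o(1)>\frac1{100}$. $\square$

Repeated use of Lemma 8 gives the lower bound.

**Theorem 2.** *Fix $\gamma>2$. For all sufficiently large $\kappa$, there are stepsizes for problem (24) such that hHPR and hHPR+ satisfy, for every $k\ge1$,*

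$$0\le g_{k+1}^Td_k\le\frac{C_*}\kappa\,|g_k^Td_k|\tag{33}$$

*and*

$$f(x_{k+1})-f^*\ge c\,\min\{k,\kappa\}^{-C}\,e^{-Ck/\kappa}\,\big(f(x_1)-f^*\big).\tag{34}$$

*Consequently, there is $C_2=C_2(\gamma)\ge1$ such that, for large $\kappa$, $C_*/\kappa\le\sigma\le1/8$, and $\varepsilon\le\kappa^{-C_2}$,*

$$N(\kappa,\sigma,\varepsilon)\asymp N^+(\kappa,\sigma,\varepsilon)\asymp\kappa\ln(1/\varepsilon).$$

*Proof.* Apply Lemma 8 at $k=1,3,5,\dots$ as long as $1+I_k\le\nu\kappa$. At these indices $1+I_k\asymp k$. The process therefore stops at a regular index $k_0$ with $I_{k_0}\ge c\kappa$.

From $k_0$ on, use exact searches. Regularity and Lemma 2 give inductively

$$g_k^Tg_{k+1}=0,\qquad b_k=b_k^{\rm HS}=b_k^{\rm W}=1,\qquad I_{k+1}=I_k\qquad(k\ge k_0).$$

At each of these steps (15) gives $X_k\ge c\kappa$, so the iteration never terminates.

We have obtained (33) and, for all $k$,

$$X_k\ge c\min\{k,\kappa\},\qquad b_k\le1+\frac C{\min\{k,\kappa\}}.$$

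Since $a_k\ge0$, relations (6) and (14) imply

$$\frac{\|p_{k+1}\|^2}{\|p_k\|^2}\le b_k^2+\frac1{X_k}\le1+\frac C{\min\{k,\kappa\}}.$$

Thus $\|p_k\|^2\le C\min\{k,\kappa\}^Ce^{Ck/\kappa}\|p_1\|^2$. Now (34) follows from $E_{k+1}=X_k/\|p_k\|^2$ and $\|p_1\|^{-2}=G_1^2\ge E_1$.

For large $C_2$ and $\varepsilon\le\kappa^{-C_2}$, the factor $c\min\{k,\kappa\}^{-C}$ in (34) is at least $\sqrt\varepsilon$. Reaching accuracy $\varepsilon$ then requires $k\ge c\kappa\ln(1/\varepsilon)$. Lemma 3 gives the matching upper bound. $\square$

The remaining lower bounds in the table are classical. Exact stepsizes are always admissible, and they give linear CG. By the sharpness of the Chebyshev bound [15], for every $\kappa$ and $k$ there is a problem (1) on which linear CG has

$$E_{k+1}\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}E_1.$$

Hence $N$ and $N^+$ are at least $c\sqrt\kappa\ln(1/\varepsilon)$. Since $\Lambda\asymp\ln(1/\varepsilon)$ for $\varepsilon\le1/\kappa$, this completes the table.

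By (10) and (33), the example also satisfies the WWP and SWP rules for any fixed $0<\delta<\sigma<1$ with $\delta<1/2$, once $\kappa$ is large. This includes the values $\delta=0.01$, $\sigma=0.1$, and $\gamma=3$ used in [2]. Under those hypotheses, the convergence theorem of [2] therefore cannot be strengthened to a linear rate better than $1-O(1/\kappa)$, even for quadratics in three variables. This conclusion concerns what the Wolfe–Powell conditions guarantee, since a particular line search routine may return better steps.

Two gaps remain. The ranges of $\sigma$ in Theorems 1 and 2 are separated by a factor of order $\Lambda^2$. Also, we have not determined the exact order of $N$ for $\kappa^{-3/2}\ll\sigma\ll\kappa^{-1}$. In that range, the difference between our bounds for hHPR and hHPR+ comes entirely from the absolute value of $\beta_k^{\rm HS}$ in (5).
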